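# Counting the Local Minima of the Empirical Risk of ReLU Networks with $\ell_2$ Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine what happens to a nondegenerate minimum of the population risk of a ReLU network when the risk is replaced by an average over $n$ samples. For smooth activations it is known to become exactly one empirical minimum. We prove that for ReLU networks of any depth, with or without weight decay, it becomes a random cluster of critical points of diameter $O_P(1/n)$, whose law converges as $n\to\infty$. The limiting number of local minima has mean at least $\det(I+H^{-1}K_-)$, where $H$ is the population Hessian and $K_-$ is the curvature carried by concave kinks. Equality holds when the mean backpropagation Hessian is positive semidefinite. We also characterize when the one-to-one correspondence survives, and in that case find the limit law of the number of samples on a kink. For one neuron with Gaussian inputs in $\mathbb R^d$, a unit teacher and Gaussian noise of standard deviation $\tau$, the mean is $(1+\tau/\pi)^{d-1}$, whatever the weight decay.

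## 1 Introduction

Much of the theory of neural network training describes the population risk, while training acts on the empirical risk. A basic question is whether the two have the same critical points once the sample is large.

Theorem 2 in Mei, Bai and Montanari [1] answers this for smooth losses. With high probability, each nondegenerate population critical point corresponds to exactly one empirical critical point, of the same index. Zhou and Feng [2] prove such a correspondence for deep linear and sigmoid networks. These proofs rely on uniform convergence of Hessians, so they do not apply to ReLU.

For nonsmooth losses, convergence of gradients or subgradients is known under various conditions [3, 4]. This locates the empirical critical points but does not count them. Jin, Liu, Ge and Jordan [5] design an algorithm that tolerates minima created by sampling, and apply it to a noisy ReLU neuron. Auer, Herbster and Warmuth [6] obtain exponentially many minima for one neuron on constructed data. Minima on kinks are studied in [7, 8], and the Kac–Rice counts in [9] require smooth activations. To our knowledge, it has remained open when the correspondence holds for ReLU networks and what replaces it when it fails.

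In this paper we settle both questions, for a fixed architecture and $n\to\infty$, under the regularity conditions of Section 2. The population Hessian splits as
$$H=H_0+K_+-K_-,$$
where $H_0$ is the part computed by backpropagation and $K_\pm\succeq0$ come from convex and concave kinks. (That backpropagation misses the kinks is pointed out in [10].) At a population minimum, the correspondence holds if and only if $K_-=0$ and $H_0\succeq0$. In regression with Gaussian noise it therefore fails as soon as the kinks carry any curvature, and more data does not repair it.

Our proof magnifies the parameter space by a factor $n$, so that the kinks become a Poisson process of hyperplanes. Enumerating solutions by the samples that lie on a kink goes back to Koenker and Bassett [11], who did so for the convex problem of quantile regression.

## 2 Preliminary

The samples $\xi_1,\dots,\xi_n$ are independent copies of $\xi$. They take values in finitely many disjoint copies of $\mathbb R^D$, one for each class. A real response is counted among the $D$ coordinates.

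The loss $\ell(\theta,\xi)$, $\theta\in\mathbb R^p$, includes the penalty $\lambda|\theta|^2/2$ with $\lambda\ge0$. It is computed by a circuit of smooth operations and $q$ units $\sigma(z_j)=\max(z_j,0)$. The activation pattern is $A(\theta,\xi)=\{j:z_j>0\}$.

For a set $A$ of units, *freeze* the circuit by letting unit $j$ output its input if $j\in A$, and $0$ otherwise. This defines smooth functions $\ell^A$ and $z_j^A$. Let $c_j^A$ be the derivative of $\ell^A$ with respect to the output of unit $j$. We require each $z_j^A(\theta,\cdot)$ to be affine on each copy of $\mathbb R^D$. This includes ReLU networks of any depth with square or cross-entropy loss. A hinge or quantile loss counts as one more unit.

Gradients are taken in $\theta$ unless indicated. For $j\notin A$, the chain rule gives
$$\ell^{A\cup j}=\ell^A,\qquad \nabla\ell^{A\cup j}-\nabla\ell^A=c_j^A\nabla z_j^A\qquad\text{on }\{z_j^A=0\}.\tag{1}$$

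Put $g(\theta,\xi)=\nabla\ell^{A(\theta,\xi)}(\theta,\xi)$ and
$$F_n(\theta)=\sum_i\ell(\theta,\xi_i),\qquad G_n(\theta)=\sum_i g(\theta,\xi_i),\qquad \bar G(\theta)=\mathbb E\,g(\theta,\xi).$$
A point is *critical* if the Clarke subdifferential $\partial F_n(\theta)$ contains $0$. Every local minimum is critical. Since $\nabla F_n=G_n$ almost everywhere, $\partial F_n(\theta)$ lies in the convex hull of the limit points of $G_n(\theta')$ as $\theta'\to\theta$ [12, Theorem 2.5.1]. We use this to pass bounds from $G_n$ to $\partial F_n$.

Fix $\theta^*$ and a small closed ball $U_0$ around it. We assume the following.

**(A1)** $\xi$ has a continuous density $\gamma$ that decays faster than every power of $|\xi|$. On $U_0$, the functions $\ell^A,z_j^A,c_j^A$ and their first three $\theta$-derivatives are bounded by $M(\xi)=C(1+|\xi|)^{m_0}\ge1$.

**(A2)** For each $A$, on each copy of $\mathbb R^D$, the zero set of each $z_j^A(\theta^*,\cdot)$ is empty or a hyperplane, and no two units give the same hyperplane.

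**(A3)** The gradient is nonlattice: $|\mathbb E\,e^{i\eta\cdot g(\theta^*,\xi)}|<1$ for all $\eta\ne0$.

A *record* is a triple $\omega=(j,A,\xi)$ with $j\notin A$. Define a finite measure $\nu$ on records as follows. For each $(j,A)$, take the set of $\xi$ with $A(\theta^*,\xi)=A$ at which $z_j$ is the only vanishing input. Give this set the measure $\gamma\,dS/|\nabla_\xi z_j^A|$, where $dS$ is surface measure. With $a(\omega)=\nabla z_j^A(\theta^*,\xi)$ and $c(\omega)=c_j^A(\theta^*,\xi)$, set
$$H_0=\mathbb E\,\nabla^2\ell^{A(\theta^*,\xi)}(\theta^*,\xi),\qquad K_\pm=\int\max(\pm c,0)\,aa^\top d\nu,\qquad H=H_0+K_+-K_-.$$
Lemma 1 shows that $H$ is the Hessian of the population risk. Our last assumption is that $\theta^*$ is a nondegenerate critical point of that risk.

**(A4)** $\bar G(\theta^*)=0$ and $\det H\ne0$.

If every unit has its own bias, (A2) holds for almost every $\theta^*$. For the square loss of a network $f$ with a real response, (A3) holds if the Fisher matrix $\mathbb E\,\nabla f\nabla f^\top$ is nonsingular, because each $\eta\cdot g$ then has an absolutely continuous component. The rescaling symmetry of ReLU is treated in the Remark in Section 3.4.

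Suppose that at $\theta$ the samples in a set $I$ of size $k$ each have one vanishing input $z_i$, at unit $j_i$, and that no other input vanishes. Write $A_i=A(\theta,\xi_i)$, let $c_i$ be the value of $c_{j_i}^{A_i}$, and put $\delta_i=(\ell^{A_i\cup j_i}-\ell^{A_i})(\cdot,\xi_i)$. We call $\theta$ a *regular* critical point if:

- the $\nabla z_i$, $i\in I$, are linearly independent and all $c_i\neq0$;
- for some $t\in(0,1)^k$, the function $\mathcal L=\sum_{i=1}^n\ell^{A_i}(\cdot,\xi_i)+\sum_{i\in I}t_i\delta_i$ has zero gradient at $\theta$;
- $\hat H=\nabla^2\mathcal L(\theta)/n$ is nondegenerate on $T=\bigcap_{i\in I}(\nabla z_i)^\perp$.

Such a point is critical, since all $2^k$ sign patterns occur near it. Its *type* is $(k_+,k_-,e)$, where $k_\pm$ counts the $i\in I$ with $\pm c_i>0$, and $e$ is the number of negative eigenvalues of $\hat H|_T$.

Near $\theta$ we have $F_n=\mathcal L+\sum_{i\in I}(1\{z_i>0\}-t_i)\delta_i$. By (1), the $i$th term has the sign of $c_i$ and size comparable to $|z_i|$. Hence a regular point is a local minimum exactly when $k_-=e=0$, and it is then strict.

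The *sensitivity* of a regular point is $\Gamma=Q(Q^\top\hat HQ)^{-1}Q^\top$, where the columns of $Q$ are an orthonormal basis of $T$. By the implicit function theorem, adding a smooth term $\varepsilon\psi$ to $F_n/n$ moves the point with velocity $-\Gamma\nabla\psi$. Thus $\Gamma$ gives the derivative with respect to $\lambda$ and the influence [13] of a new sample.

## 3 Theoretical Analysis

We first prove three lemmas on kinks and gradient sums. Section 3.2 identifies the limit of the critical set, and Sections 3.3 and 3.4 count its points. Throughout, (A1)–(A4) hold and $B_R=B(0,R)$ is a closed ball.

### 3.1 Preparation

Call unit $j$ *$r$-close* at $(\theta,\xi)$ if $|z_j(\theta,\xi)|\le rM(\xi)$. Call $\xi$ $r$-close at $\theta$ if some unit is. Since $z_j$ is $M$-Lipschitz in $\theta$, a unit that is not $r$-close keeps its sign on $B(\theta,r)\cap U_0$. The error made by freezing the pattern at $\theta$ is
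$$J(\theta,\theta',\xi)=g(\theta',\xi)-\nabla\ell^{A(\theta,\xi)}(\theta',\xi).$$
It is bounded by $2M$ and vanishes unless $\xi$ is $|\theta'-\theta|$-close at $\theta$.

**Lemma 1**: The following hold for every $m\ge0$.

(a) $\mathbb E[M^m;\ \xi\text{ is }r\text{-close at }\theta]\le C_mr$ for all $\theta\in U_0$ and $r>0$.

(b) Let $\theta_n\to\theta^*$ and $r_n\to0$. Then $\mathbb E[M^m;\ \text{two units are }r_n\text{-close at }\theta_n]=o(r_n)$. If only unit $j$ is $r_n$-close, put $\omega=(j,A(\theta_n,\xi)\setminus j,\xi)$ and $b=z_j(\theta_n,\xi)/r_n$. The law of $(\omega,b)$ on this event, divided by $r_n$, converges weakly to $\nu\otimes db$ restricted to $|b|\le M$.

(c) As $\theta,\theta'\to\theta^*$,
$$\mathbb EJ(\theta,\theta',\xi)=(K_+-K_-)(\theta'-\theta)+o(|\theta'-\theta|),$$
$$\bar G(\theta')-\bar G(\theta)=H(\theta'-\theta)+o(|\theta'-\theta|).$$

*Proof*: (a) By (A2), if $U_0$ is small, the coefficient vector of each affine function $z_j^A(\theta,\cdot)$ is bounded away from zero. So for $R\ge1$ the set $\{|\xi|\le R,\ |z_j^A|\le s\}$ has volume at most $CsR^D$. Indeed, either the slope is at least a constant times $1/R$, or the function is bounded away from zero on $B_R$. Summing over dyadic $R$ with (A1) gives (a). The region $|\xi|>R$ contributes at most $\varepsilon(R)r$ with $\varepsilon(R)\to0$, so in (b) and (c) we may take $\xi$ bounded.

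(b) By (A2), two close units confine $\xi$ to a set of volume $O(r_n^2)$.

Now fix $(j,A)$. Use as coordinates $b=z_j^A(\theta_n,\xi)/r_n$ and the projection $\xi'$ of $\xi$ onto the hyperplane $z_j^A(\theta^*,\cdot)=0$. The volume element is $(1+o(1))\,r_n\,db\,dS/|\nabla_\xi z_j^A|$, and $\xi\to\xi'$ for fixed $(\xi',b)$. For almost every $\xi'$, all other frozen inputs at $(\theta^*,\xi')$ are nonzero, and they agree for $A$ and $A\cup j$. Their signs are therefore eventually constant, and dominated convergence applies.

(c) Take $\theta'=\theta_n+r_nu_n$ with unit vectors $u_n\to u$. In the same coordinates, (1) gives
$$J\to ca\,\big(1\{b+a\cdot u>0\}-1\{b>0\}\big)$$
almost everywhere. The integral over $b$ is $c\,aa^\top u$, which proves the first formula. By (a),
$$\mathbb E\,\nabla^2\ell^{A(\theta,\xi)}(\theta',\xi)=H_0+O(|\theta-\theta^*|+|\theta'-\theta^*|),\tag{2}$$
and the second formula follows. $\Box$

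Part (a) also shows that $\bar G$ is Lipschitz on $U_0$.

Let $\varphi$ be the centered Gaussian density with the covariance of $g(\theta^*,\xi)$, which is nonsingular by (A3). The next lemma is Stone's local limit theorem [14] for triangular arrays, with the standard Fourier proof.

**Lemma 2**: Let $X_n$ be a sum of $n'\in[n/2,n]$ i.i.d. vectors. Suppose that their third moments are bounded and that their law tends to that of $g(\theta^*,\xi)$. Then for large $n$, all $x$ and all $R\ge1$,
$$\mathbb P(|X_n-x|\le R)\le CR^pn^{-p/2}.$$
If $n'/n\to1$ and $(\mathbb EX_n-x_n)/\sqrt n\to y$, then $n^{p/2}\,\mathrm{Law}(X_n-x_n)\to\varphi(y)\,dv$ vaguely.

*Proof*: Let $\psi_n$ be the characteristic function of one summand. On each compact set, $|\psi_n(\eta)|\le e^{-c_0|\eta|^2}$ for large $n$, by Taylor's formula near $0$ and by (A3) elsewhere. If $f$ is continuous and integrable and $\hat f$ has compact support, then
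$$n^{p/2}\,\mathbb Ef(X_n-x)=(2\pi)^{-p}\int\hat f(\eta/\sqrt n)\,\psi_n(\eta/\sqrt n)^{n'}e^{-i\eta\cdot x/\sqrt n}\,d\eta .$$
This is bounded uniformly in $x$. For $x=x_n$ it tends to $\varphi(y)\int f$ by dominated convergence.

Choose such an $f$ that is positive everywhere. Covering by unit balls gives the first claim. Applying the limit to $f(v)e^{is\cdot v}$ for all $s$, and using Lévy's continuity theorem, gives the second. $\Box$

**Lemma 3**: We have $\sup_{U_0}|G_n-n\bar G|=O_P(\sqrt n)$. For fixed $\theta\in U_0$, put $J_n(\theta')=\sum_iJ(\theta,\theta',\xi_i)$. Then for all $\kappa>0$ and $R\ge1$,
$$\mathbb P\big(\exists\,\theta'\in U_0:\ n|\theta'-\theta|\ge R,\ |J_n(\theta')-\mathbb EJ_n(\theta')|>\kappa n|\theta'-\theta|\big)\le\frac{C}{\kappa\sqrt R}.$$

*Proof*: The sets $\{\xi:A(\theta',\xi)=A\}$ are intersections of $q$ half-spaces in each copy of $\mathbb R^D$, so they form a VC class. The functions $\nabla\ell^A/M$ are bounded and Lipschitz in $\theta'$. Hence the classes $\{g(\theta',\cdot)\}$ and $\{J(\theta,\theta',\cdot):|\theta'-\theta|\le r\}$ have polynomial uniform covering numbers relative to the envelopes $M$ and $2M1\{r\text{-close}\}$. The constants do not depend on $\theta$ or $r$.

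For such a class, the expected supremum of the centered sum is at most $C\sqrt n$ times the $L^2$ norm of the envelope [15, Theorem 2.14.1]. This gives $C\sqrt n$ for the first class and, by Lemma 1(a), $C\sqrt{nr}$ for the second. Apply Markov's inequality with $r=2^lR/n$ and sum over $l\ge1$. $\Box$

### 3.2 Convergence of the Critical Set

Let $\Pi=\{(\omega_i,b_i)\}$ be a Poisson process of intensity $\nu\otimes db$, and write $a_i=a(\omega_i)$, $c_i=c(\omega_i)$. For $v\in\mathbb R^p$, let $\mathcal C$ be the set of $u\in\mathbb R^p$ for which
$$v+H_0u+\sum_ic_ia_i\big(t_i-1\{b_i>0\}\big)=0\quad\text{with some }t_i\in\partial\sigma(b_i+a_i\cdot u).\tag{3}$$
On $B_R$, only the finitely many points with $|b_i|\le RM$ contribute.

Let $\mathbf M=\mathrm{Law}(\Pi)\otimes dv$. Translating $u$ by $u_0$ shifts each $b_i$ by $a_i\cdot u_0$ and shifts $v$ by a function of $\Pi$. So $\mathbf M$ is invariant under translations of $u$.

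Index $i$ is *active* at $u$ if $b_i+a_i\cdot u=0$. We mark each $u\in\mathcal C$ with a type and a sensitivity, using $H_0$ and the active $(a_i,c_i)$ in place of $\hat H$ and $(\nabla z_i,c_i)$. For a matrix $V=(a_1,\dots,a_k)$, define
$$\Delta(V)=(-1)^k\det\begin{pmatrix}H_0&V\\V^\top&0\end{pmatrix}=\det(V^\top V)\,\det\big(H_0|_{\ker V^\top}\big).\tag{4}$$
Empty determinants equal $1$.

The next proof solves the equations with a frozen pattern and then checks the signs, as Kong [16] does for one regularized noiseless neuron. Here some units must also be held on their kinks.

**Lemma 4**: Fix $R>1$. For $\mathbf M$-almost every $(\Pi,v)$, the set $\mathcal C\cap B_R$ is finite, avoids the spheres of radii $1$ and $R$, and is stable in the following sense. Let $\theta_n\to\theta^*$, and take any data sets such that:

1. each $2R/n$-close sample at $\theta_n$ has one close unit, and the pairs $(\omega,nz_j)$ of these samples converge to the points of $\Pi$ with $|b|\le2RM$;
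2. $G_n(\theta_n)\to v$;
3. $n^{-1}\sum_i\nabla^2\ell^{A(\theta_n,\xi_i)}(\cdot,\xi_i)\to H_0$ uniformly on $B(\theta_n,2R/n)$.

Then for large $n$ the critical points $\theta$ of $F_n$ in $B(\theta_n,R/n)$ are regular and in bijection with $\mathcal C\cap B_R$. Their positions $n(\theta-\theta_n)$ and their marks converge.

*Proof*: Given the records, $(v,b)$ has an absolutely continuous distribution. Fix an active set $I$, the values $t_i\in\{0,1\}$ for $i\notin I$, and the signs of the $b_i$. Then (3), together with $a_i\cdot u=-b_i$ for $i\in I$, is a square linear system in $(u,t_I)$. Its right side is $-(v,b_I)$ plus a constant, and its determinant is $\pm\Delta(a_I)\prod_{i\in I}c_i$.

If the determinant vanishes, the system is solvable only for a null set of $(v,b_I)$. Otherwise it has one solution, which almost everywhere satisfies $|u|\notin\{1,R\}$ and $t_i\notin\{0,1\}$ for $i\in I$. There are finitely many such systems.

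Now write $\theta=\theta_n+u/n$. For a close sample with record $(j,A,\xi_i)$, put $z_i=z_j^A(\cdot,\xi_i)$ and $\delta_i=(\ell^{A\cup j}-\ell^A)(\cdot,\xi_i)$. Every critical point with $|u|\le R$ solves
$$\sum_{i=1}^n\nabla\ell^{A(\theta_n,\xi_i)}(\theta,\xi_i)+\sum_{i\text{ close}}\big(t_i-1\{z_i(\theta_n)>0\}\big)\nabla\delta_i(\theta)=0,\qquad t_i\in\partial\sigma(z_i(\theta)).\tag{5}$$
As functions of $u$, the first sum tends to $v+H_0u$, $\nabla\delta_i$ tends to $c_ia_i$, and $nz_i$ tends to $b_i+a_i\cdot u$. All three limits hold in $C^1$. By compactness, solutions $(u,t)$ of (5) accumulate only at solutions of (3).

Near a solution of (3), the condition $t_i\in(0,1)$ forces $z_i=0$ for $i\in I$, and the other signs are fixed. So (5) becomes a smooth square system that converges in $C^1$ to an invertible affine one. It has exactly one nearby solution. That solution is regular and its marks converge, because $\hat H\to H_0$ and $\nabla z_i\to a_i$. $\Box$

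To normalize $\mathbf M$, define
$$\rho(\mathcal C)=\frac{1\{\mathcal C\cap B_1\ne\emptyset\}}{\mathrm{vol}(\mathcal C+B_1)},\qquad\rho(\emptyset)=0.$$
This function is bounded, and $\int\rho(\mathcal C-x)\,dx=1$ for every nonempty compact $\mathcal C$.

Call a bounded measurable function $h$ of marked sets *admissible* if it is translation invariant and continuous under the point-by-point convergence of Lemma 4.

**Theorem 1**: Let $U$ be a sufficiently small closed ball around $\theta^*$. Let $\mathcal C_n$ be the set of critical points of $F_n$ in $U$, dilated by $n$, with its regular points marked. Then $\mathcal C$ is finite $\mathbf M$-almost everywhere, and for every admissible $h$,
$$\lim_{n\to\infty}\mathbb E\,h(\mathcal C_n)=\frac1{|\det H|}\int h(\mathcal C)\rho(\mathcal C)\,d\mathbf M.\tag{6}$$
In particular, the right side defines the law of a finite nonempty marked set $\mathcal C_\infty$. With probability tending to one, $\mathcal C_n$ is finite and all its points are regular.

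*Proof*: Let $4\kappa$ be the least singular value of $H$.

*Step 1: localization.* Choose $U$ inside the interior of $U_0$ so that $|\bar G(\theta)-H(\theta-\theta^*)|\le\kappa|\theta-\theta^*|$ on $U$. By Lemma 3, uniformly over $\theta\in U$ and $\zeta\in\partial F_n(\theta)$,
$$|\zeta/n-H(\theta-\theta^*)|\le\kappa|\theta-\theta^*|+O_P(n^{-1/2}).$$
So all critical points in $U$ lie within $O_P(n^{-1/2})$ of $\theta^*$. Also, with probability tending to one, $\theta\mapsto\theta-H^{-1}\partial F_n(\theta)/n$ maps $U$ into itself. Kakutani's fixed point theorem then gives a critical point.

Fix $W\ge1$, and let $\mathcal C_n^W$ be the part of $\mathcal C_n$ coming from $B(\theta^*,W/\sqrt n)$. Put $\theta_w=\theta^*+w/\sqrt n$ and $\mathcal C_{n,w}=\mathcal C_n^W-n\theta_w$. The normalization of $\rho$ gives
$$\mathbb E\big[h(\mathcal C_n^W);\ \mathcal C_n^W\ne\emptyset\big]=\int n^{p/2}\,\mathbb E\big[(h\rho)(\mathcal C_{n,w})\big]\,dw.\tag{7}$$
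The integrand vanishes for $|w|>W+n^{-1/2}$.

*Step 2: bounds uniform in $|w|\le2W$.* Let $\mathcal H$ be the event that $n^{-1}\sum_i\nabla^2\ell^{A(\theta_w,\xi_i)}(\cdot,\xi_i)$ stays within $n^{-1/4}$ of $H_0$ on $B(\theta_w,4W/\sqrt n)$. By (A1), (2) and Rosenthal's inequality, $\mathbb P(\mathcal H^c)=O(n^{-m})$ for every $m$. Put
$$Y=\|H_0\|+1+2\sum_iM(\xi_i)\,1\{\xi_i\text{ is }2/n\text{-close at }\theta_w\}.$$
By Lemma 1(a), each moment of $Y$ is bounded. On $\mathcal H$, if $\mathcal C_{n,w}$ meets $B_1$, then $|G_n(\theta_w)|\le Y$.

Let $E_R$ be the event in Lemma 3 with $\theta=\theta_w$ and with $\theta'$ restricted to $B(\theta_w,4W/\sqrt n)$. On $\mathcal H\setminus E_R$, Lemma 1(c) gives, for large $n$,
$$|G_n(\theta_w+u/n)-G_n(\theta_w)-Hu|\le2\kappa|u|\qquad\text{for }R\le|u|\le4W\sqrt n .$$
On that event, a point of $\mathcal C_{n,w}$ outside $B_R$ forces $|G_n(\theta_w)|>2\kappa R$.

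Both $Y$ and $E_R$ are determined by the samples that are $4W/\sqrt n$-close at $\theta_w$. Except with exponentially small probability, there are at most $n/2$ of these. Condition on them and apply Lemma 2 to the other samples. The conditional probability of $|G_n(\theta_w)|\le Y$ is then at most $CY^pn^{-p/2}$. By Cauchy–Schwarz, every event $E$ determined by the close samples satisfies
$$n^{p/2}\,\mathbb P(\mathcal C_{n,w}\cap B_1\ne\emptyset,\ E)\le C\,\mathbb P(E)^{1/2}+o(1).\tag{8}$$
In particular, the integrand in (7) is bounded. Taking $E=E_R\cup\{Y>2\kappa R\}$ gives
$$n^{p/2}\,\mathbb P\big(\mathcal C_{n,w}\cap B_1\ne\emptyset,\ \text{and either }\mathcal C_{n,w}\not\subset B_R\text{ or }|G_n(\theta_w)|>2\kappa R\big)\le CR^{-1/4}+o(1).\tag{9}$$

*Step 3: the limit for fixed $|w|<W$.* Let $\Pi_n$ consist of the pairs $(\omega,nz_j)$ of the $2R/n$-close samples at $\theta_w$. By Lemma 1(b), with probability tending to one none of these samples has two close units. By the Poisson limit theorem, $\Pi_n$ converges in law to $\Pi$ restricted to $|b|\le2RM$.

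Given these samples, $G_n(\theta_w)$ is a tight shift plus a sum of $n-O_P(1)$ i.i.d. vectors. Each has mean $\bar G(\theta_w)+O(1/n)=(Hw+o(1))/\sqrt n$. By Lemma 2, on the region $|v|\le2\kappa R$,
$$n^{p/2}\,\mathrm{Law}\big(\Pi_n,G_n(\theta_w)\big)\longrightarrow\varphi(Hw)\,\mathbf M\quad\text{weakly},$$
with $\Pi$ restricted as above. The first bound of Lemma 2 controls the exceptional configurations of close samples. Discarding $\mathcal H^c$ does not change the limit.

Lemma 4 applies whatever the remaining data are, provided $\mathcal H$ holds. So the extended continuous mapping theorem gives the same weak convergence for $(\mathcal C_{n,w}\cap B_R,G_n(\theta_w))$, with limit $(\mathcal C\cap B_R,v)$.

Use this convergence with a radius $R'>R$ in (9), and let $R'\to\infty$. We obtain
$$\varphi(Hw)\,\mathbf M\big(\mathcal C\cap B_1\ne\emptyset,\ \text{and either }\mathcal C\not\subset B_R\text{ or }|v|>2\kappa R\big)\le CR^{-1/4}.\tag{10}$$
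By translation invariance, $\mathcal C$ is bounded almost everywhere, and hence finite. By (9) and (10) we may let $R\to\infty$. Thus the integrand in (7) tends to $\varphi(Hw)\int h\rho\,d\mathbf M$.

*Step 4: conclusion.* Apply dominated convergence in (7), and then let $W\to\infty$ using Step 1. Since $\int\varphi(Hw)\,dw=1/|\det H|$, this proves (6). The last assertions follow by taking $h=1$, and then $h$ equal to the indicator of the finite sets of regular points. $\Box$

### 3.3 Counting the Critical Points

**Theorem 2**: Let $\chi$ be a nonnegative measurable function of the marks, viewed as a function of the active records. Then
$$\mathbb E\sum_{u\in\mathcal C_\infty}\chi=\frac1{|\det H|}\sum_{k=0}^p\frac1{k!}\int\chi\;|\Delta(a_1,\dots,a_k)|\prod_{i=1}^k|c_i|\;d\nu^{\otimes k}.\tag{11}$$
Consequently, for all real $\alpha,\beta$,
$$\mathbb E\sum_{u\in\mathcal C_\infty}(-1)^e\alpha^{k_+}\beta^{k_-}=\frac{\det(H_0+\alpha K_++\beta K_-)}{|\det H|}.\tag{12}$$

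*Proof*: Insert $1=\int1\{u-x\in[0,1]^p\}\,dx$ in the sum, translate by $x$, and use the normalization of $\rho$. This gives
$$\int\rho(\mathcal C)\sum_{u\in\mathcal C}\chi\;d\mathbf M=\int\sum_{u\in\mathcal C\cap[0,1]^p}\chi\;d\mathbf M.$$

Group the points by their active sets. The Mecke formula [17, Theorem 4.4] replaces the expected sum over $k$-subsets of $\Pi$ by an integral against $(\nu\otimes db)^{\otimes k}/k!$, with the remaining points distributed as $\Pi$.

Fix those remaining points and the $k$ records. Equation (3) and $b_i=-a_i\cdot u$ express $(v,b_1,\dots,b_k)$ as a function of $(u,t)\in[0,1]^p\times(0,1)^k$. This function is affine on each of finitely many pieces. Its absolute Jacobian is $|\Delta|\prod|c_i|$ on every piece. The integral of the number of solutions over $(v,b_1,\dots,b_k)$ therefore equals this Jacobian, which proves (11).

For invertible $H_0$, (4) reads $\Delta(V)=\det H_0\,\det(V^\top H_0^{-1}V)$. So the Cauchy–Binet formula gives, for every signed measure $\mu$ with finite second moments,
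$$\sum_{k=0}^p\frac1{k!}\int\Delta\;d\mu^{\otimes k}=\det\Big(H_0+\int aa^\top d\mu\Big).\tag{13}$$
Both sides are polynomial in $H_0$, so invertibility is not needed. By (4), $\Delta$ has sign $(-1)^e$ wherever it is nonzero. Taking $\mu=(\alpha\max(c,0)+\beta\max(-c,0))\,\nu$ gives (12). $\Box$

The population critical point has sensitivity $H^{-1}$. The cluster reproduces it in a signed average, even when none of its points does.

**Theorem 3**: If $H_0\succ0$ and $H\succ0$, then
$$\mathbb E\sum_{u\in\mathcal C_\infty}(-1)^{k_-}\Gamma=H^{-1}.$$
If also $K_+\ne K_-$, there is $\varepsilon>0$ such that, with probability tending to one, every critical point of $F_n$ in $U$ has $\|\Gamma-H^{-1}\|>\varepsilon$.

*Proof*: Take $\mu=c\,\nu$ in (13) and differentiate with respect to $H_0$ in a symmetric direction $S$. By (4), the derivative of $\Delta$ is $\Delta\operatorname{tr}(\Gamma S)$ if the $a_i$ are independent, and zero otherwise. The derivative of the right side is $\det H\operatorname{tr}(H^{-1}S)$. Now apply (11), noting that $0\preceq\Gamma\preceq H_0^{-1}$.

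In $\mathcal C_\infty$, each $\Gamma$ equals $H_0^{-1}$ or is singular. If $K_+\ne K_-$, the set of such matrices is at positive distance from $H^{-1}$. Theorem 1 transfers this to $F_n$. $\Box$

The algebraic identity in this proof is of a kind known for determinantal sampling [18].

### 3.4 The Final Result

**Theorem 4**: Let $H\succ0$, and let $N_n$ be the number of local minima of $F_n$ in $U$.

(i) $N_n$ converges in distribution to a finite $N\ge1$, and
$$\mathbb EN\ \ge\ \det(I+H^{-1}K_-),$$
with equality if $H_0\succeq0$. In particular, $\lim_n\mathbb P(N_n\ge2)>0$ whenever $K_-\ne0$.

(ii) $F_n$ has exactly one critical point in $U$ with probability tending to one if and only if $K_-=0$ and $H_0\succeq0$.

(iii) In that case, the number of samples on a kink at the minimizer converges in distribution to a sum of $p$ independent Bernoulli variables. Their means are the eigenvalues of $H^{-1}K_+$.

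*Proof*: (i) Convergence follows from Theorem 1. The uniform law of large numbers puts the minimizer of $F_n$ over $U$ in the interior with probability tending to one, so $N\ge1$. If $H_0\succeq0$, then $e=0$ at every point. In that case (12) with $(\alpha,\beta)=(1,0)$ gives
$$\mathbb EN=\frac{\det(H_0+K_+)}{\det H}=\frac{\det(H+K_-)}{\det H}.$$

For general $H_0$, let $\det_+S$ equal $\det S$ if $S\succ0$, and $0$ otherwise. Define $\Delta_+$ by using $\det_+$ for the last factor of (4). For a symmetric $S$ and a vector $a$,
$$\det\nolimits_+(S+aa^\top)\le\det\nolimits_+S+|a|^2\det\nolimits_+(S|_{a^\perp}).\tag{14}$$
Indeed, with $\det$ in place of $\det_+$ this is an identity. If $S+aa^\top\succ0$, then $S|_{a^\perp}\succ0$. So $S$ has at most one nonpositive eigenvalue, and $\det S\le\det_+S$.

Apply (14) repeatedly, on the subspaces orthogonal to the vectors already chosen. The squared lengths of the successive projections multiply to the Gram determinant, so
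$$\det\nolimits_+\Big(H_0+\sum_{i=1}^ra_ia_i^\top\Big)\le\sum_{I\subset\{1,\dots,r\}}\Delta_+(a_I).$$

Let $\mu=\max(c,0)\,\nu$ have mass $\mu_0$. If $\mu_0=0$, then $H_0\succ0$, a case already treated. Otherwise draw the $a_i$ independently from $\mu/\mu_0$ and multiply each by $\sqrt{\mu_0/r}$. As $r\to\infty$, the left side tends almost surely to $\det(H+K_-)$. The expectation of the right side is at most $\sum_k\frac1{k!}\int\Delta_+\,d\mu^{\otimes k}$, which equals $\det H\cdot\mathbb EN$ by (11). Fatou's lemma gives the inequality. If $K_-\neq0$, it implies $\mathbb EN>1$.

(ii) If $K_-=0$ and $H_0\succeq0$, then (12) gives $\mathbb E|\mathcal C_\infty|=1$. Since $\mathcal C_\infty$ is nonempty, it is a single point.

Conversely, suppose that $\mathcal C_\infty$ is almost surely a single point. That point is a minimum, so (12) becomes
$$\det(H_0+\alpha K_++\beta K_-)=\det H\cdot\mathbb E\,\alpha^{k_+}.\tag{15}$$
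At $\alpha=1$, this says that $\det(H+(1+\beta)K_-)$ does not depend on $\beta$. Hence $K_-=0$. By (15), $H_0+\alpha K_+$ is nonsingular for $0<\alpha\le1$, and it is positive definite at $\alpha=1$. Letting $\alpha\to0$ gives $H_0\succeq0$.

(iii) By (15), $\mathbb E\,\alpha^{k_+}=\det\big(I+(\alpha-1)H^{-1}K_+\big)$. The eigenvalues of $H^{-1}K_+$ lie in $[0,1]$, so this is the stated generating function. $\Box$

**Remark**: When all weights are trained, the network is unchanged by the rescalings $\theta\mapsto\theta_s=\exp(\sum_js_jD_j)\theta$, where the $D_j$ are diagonal. Then (A3) fails in the directions $D_j\theta^*$. Suppose that these directions are independent and that $\lambda>0$.

The balanced set $\mathcal B=\{\theta:\theta\cdot D_j\theta=0\text{ for all }j\}$ contains $\theta^*$ and is a manifold near it. The pairs $(\theta,s)$ with $\theta\in\mathcal B$ are local coordinates, and
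$$F_n(\theta_s)=F_n(\theta)+\tfrac{n\lambda}2\big(|\theta_s|^2-|\theta|^2\big).$$
The last term has a positive definite Hessian in $s$, and it vanishes with its gradient at $s=0$. So $F_n$ and $F_n|_{\mathcal B}$ have the same critical points, of the same types.

In these coordinates $H_0$ is block diagonal and $K_\pm$ vanish on the $s$-block. That block cancels from the ratios of determinants. Hence (12) and Theorem 4 hold unchanged when (A3) is assumed only for $\eta$ tangent to $\mathcal B$. For the square loss, it suffices that the rescalings span the kernel of the Fisher matrix. $\Box$

## 4 Example Results and Analysis

We evaluate Theorem 4 in three models.

**One neuron.** Let $x\sim\mathcal N(0,I_d)$ and $y=\sigma(w^\circ\cdot x)+\epsilon$, where $w^\circ\neq0$ and $\epsilon\sim\mathcal N(0,\tau^2)$ is independent of $x$, with $\tau>0$. Take $\ell=\frac12(y-\sigma(\theta\cdot x))^2+\frac\lambda2|\theta|^2$.

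On the ray through $w^\circ$ we have $\bar G(\theta)=\frac12(\theta-w^\circ)+\lambda\theta$. So $\theta^*=w^\circ/(1+2\lambda)$ and $H_0=(\frac12+\lambda)I$. On the kink, $a=x$ and $c=-\epsilon$, and $\nu$ has mass $1/(\sqrt{2\pi}\,|\theta^*|)$. Hence
$$K_+=K_-=\frac{\tau}{2\pi|\theta^*|}P,$$
where $P$ projects onto $(w^\circ)^\perp$. Thus $H=H_0$, all assumptions hold, and
$$\mathbb EN=\Big(1+\frac{\tau}{\pi|w^\circ|}\Big)^{d-1}.\tag{16}$$

Table 1: Values of formula (16) for a unit teacher.

| $d$ | $\tau=0.1$ | $\tau=0.5$ | $\tau=1$ |
|---|---|---|---|
| 2 | 1.03 | 1.16 | 1.32 |
| 10 | 1.33 | 3.78 | 12.0 |
| 100 | 22.2 | $2.2\times10^6$ | $7.6\times10^{11}$ |

**One hidden layer.** Let $f=\sum_{j=1}^q\sigma(w_j\cdot x)$ with $q\le d$, and let the teacher weights be the first $q$ coordinate vectors. Use the same inputs and noise, with $\lambda=0$.

Then $H=H_0$ is the Fisher matrix. It is nonsingular, because each unit is the only active one on some open set. For each input coordinate beyond the first $q$, the $q$ weights reading it form an invariant block. On that block $H=(I+\mathbf 1\mathbf 1^\top)/4$ and $K_-=\tau I/(2\pi)$. Therefore
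$$\mathbb EN\ge(1+2\tau/\pi)^{(q-1)(d-q)}.$$

**Support vector machine.** Let $\ell=\sigma(1-y\,\theta\cdot x)+\frac\lambda2|\theta|^2$ with $y=\pm1$, $\lambda>0$ and a density satisfying (A1). At the population minimizer, the event $y\,\theta^*\cdot x<1$ has positive probability, which gives (A3).

Here $H_0=\lambda I$ and $K_-=0$. Let $\mu_j$ be the eigenvalues of $K_+$. The number of samples exactly on the margin converges to a sum of independent Bernoulli variables with means $\mu_j/(\mu_j+\lambda)$.

These examples lead to three observations. $(i)$ Formula (16) does not involve $\lambda$, so weight decay leaves the mean number of minima unchanged. $(ii)$ In the first two models, (12) with $\alpha=\beta=0$ shows that the mean number of differentiable minima is exactly $1$. Minima on kinks account for all of the excess. $(iii)$ The mean can be exponential in the number of weights, even though the model is well specified.

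## 5 Conclusion and Future Work

In this paper we found the limit of the empirical critical set near a nondegenerate population critical point of a ReLU network. One determinant gives the signed mean counts of its points by type. It yields a necessary and sufficient condition for the correspondence of [1] to hold at a minimum, and it measures the failure otherwise.

The extra minima lie within $O_P(1/n)$ of each other, so they do not affect statistical accuracy to first order. They do affect arguments that assume a locally unique or differentiable minimizer, such as implicit differentiation.

Our limit keeps the architecture fixed. The exponential counts are means of the limit law, and we have not shown that typical counts are exponential. That question remains open here, as do the regime where $p$ grows with $n$ and the case of a degenerate population minimum.
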